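# Lower Bounds for Accelerating the Douglas Rachford Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2014 manuscript accelerates Douglas Rachford splitting for two convex functions with smoothness constants $\sigma_H,\sigma_G$. It obtains the error $O(\sigma_H^{1/3}\sigma_G^{2/3}R^2/k^2)$ after $k$ steps, where $R$ bounds the initial distance to a minimizer. We ask what any deterministic method can achieve by calling the same primal splitting step at arbitrary points. We assume $\kappa=\sigma_G/\sigma_H\ge2$ and do not restrict the dimension.

Among methods with one fixed step size $\tau\le\sigma_H^{-3/4}\sigma_G^{-1/4}$, the optimal error has order $\sqrt{\sigma_H\sigma_G}\,R^2/k^2$ for all $k\ge\kappa^{1/4}$. When the step sizes are unrestricted and adaptive, we find the optimal error for every $k$, up to universal factors. It is $\sigma_H^{1-2^{-k}}\sigma_G^{2^{-k}}R^2$ up to $k_0=\lceil\log_2\log_2\kappa\rceil$, and $\sigma_HR^2/(k-k_0)^2$ afterwards.

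## 1 Introduction

Splitting methods minimize a sum by working on one term at a time. We study them on the following problem.

**Problem 1.** *Minimize $F(\lambda)=H(\lambda)+G(\lambda)$ over $\lambda\in\mathbb R^N$.*

**Assumption 1.** The functions $H$ and $G$ are convex, with $\sigma_H$- and $\sigma_G$-Lipschitz gradients, and $\kappa=\sigma_G/\sigma_H\ge2$. Some minimizer $\lambda^\star$ of $F$ lies within distance $R$ of the starting point, which is the origin.

The manuscript [1] adds Nesterov momentum to a primal form of the Douglas Rachford splitting (DRS) step. It proves that $k$ steps of size $\tau$ give
$$F(\lambda)-F(\lambda^\star)\le\frac{2R^2}{\tau(k+1)^2}\tag{1}$$
when $\tau^3\sigma_H\sigma_G^2\le1$. (We quote the bound reached at the end of the proof of its Theorem 2.) The largest such step produces the mixed constant $\sigma_H^{1/3}\sigma_G^{2/3}$. The manuscript also proposes restarts and a line search.

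We bound what any deterministic scheme built on this step can gain.

- **Fixed step size (Theorem 1).** The mixed constant can be lowered to $\sqrt{\sigma_H\sigma_G}$. This order is optimal for $k\ge\kappa^{1/4}$ among all methods whose step is at most $\sigma_H^{-3/4}\sigma_G^{-1/4}$, which is $\kappa^{5/12}$ times the largest step allowed in [1]. For larger fixed steps we prove a weaker lower bound.
- **Variable step sizes (Theorem 2).** Each step can halve the exponent of $\sigma_G$, and no choice of points and step sizes does better. Thus $\log_2\log_2\kappa+O(1)$ steps are necessary and sufficient to reach the error $\sigma_HR^2$.

### 1.1 Terminology and Notation

Norms are Euclidean, and $t_+=\max\{t,0\}$. We write $A\asymp B$ if $A/B$ lies between two positive universal constants. The proximal map and the Moreau envelope of a convex function $f$ are
$$J_{tf}(x)=\arg\min_y\ tf(y)+\tfrac12\|y-x\|^2,\qquad \operatorname{env}_\sigma f(x)=\min_y\ f(y)+\tfrac\sigma2\|y-x\|^2 .$$
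If $f\ge0$ is convex with $1$-Lipschitz gradient, then $\|\nabla f\|^2\le2f$, and therefore
$$f(y)\le2f(x)+\|y-x\|^2.\tag{2}$$
If also $f(0)=0$, we have the standard inequality
$$\langle\nabla f(x),x\rangle\ge f(x)+\tfrac12\|\nabla f(x)\|^2.\tag{3}$$

### 1.2 Splitting Methods Built from One Step

All the algorithms of [1] use the following subroutine.

**Algorithm 1** `DRSstep`$(\lambda^-,\tau)$

1. $\lambda^{1/2}=J_{\tau H}(\lambda^--\tau\nabla G(\lambda^-))$
2. $\lambda^+=J_{\tau G}(\lambda^{1/2}+\tau\nabla G(\lambda^-))$
3. **return** $\lambda^+$

A *call* at $(\lambda^-,\tau)$ reveals:

- the points $\lambda^{1/2}$ and $\lambda^+$;
- the values and gradients of $H$ at $\lambda^-,\lambda^{1/2},\lambda^+$;
- the values and gradients of $G$ at $\lambda^-,\lambda^+$.

A *DRS method* is a deterministic algorithm that knows $\sigma_H,\sigma_G,R$ and $k$, makes $k$ adaptively chosen calls, and outputs a point. It has no other access to $H$ and $G$. Its queries and output need not lie in the span of earlier replies.

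Let $\mathcal E_k$ be the infimum, over DRS methods, of the worst-case objective error under Assumption 1. The worst case includes all dimensions $N$. Let $\mathcal E_k(\tau)$ be the same quantity for methods that use the step size $\tau$ in every call.

Multiplying both functions by $t$ and dividing $\tau$ by $t$ leaves Algorithm 1 unchanged. The dilation $f\mapsto t^2f(\cdot/t)$ shows that $\mathcal E_k$ and $\mathcal E_k(\tau)$ are proportional to $R^2$. We use both scalings freely.

### 1.3 Optimality Conditions

Throughout, $g=\nabla G(\lambda^-)$, $h=\nabla H(\lambda^{1/2})$ and $g^+=\nabla G(\lambda^+)$. Algorithm 1 is characterized by
$$\lambda^{1/2}=\lambda^--\tau(g+h),\qquad \lambda^+=\lambda^--\tau(g^++h).\tag{4}$$

## 2 Optimal Splitting Methods

### 2.1 Fast Douglas Rachford Methods

The analysis in [1] follows the fast ADMM of Goldstein, O'Donoghue, Setzer and Baraniuk [2]. Patrinos, Stella and Bemporad [3] accelerate DRS when $G$ is quadratic and $\tau<1/\sigma_G$. Without acceleration, Liu and Hu [4] find the exact last-iterate error for $\tau\sigma_G\le2\sqrt2-1$. They measure the initial distance in the variable $\lambda+\tau\nabla G(\lambda)$.

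### 2.2 Extragradient Steps and Growing Step Sizes

Our upper bounds use two known ideas. The first is the accelerated hybrid proximal extragradient method of Monteiro and Svaiter [5], which tolerates relative error in a proximal step. The second is to let a step size grow linearly, as in the accelerated splitting schemes of Chambolle and Pock [6] and of Davis and Yin [7].

### 2.3 Lower Bounds

Resisting oracles and maxima of shifted coordinates go back to Nemirovski and Yudin [8]. Guzmán and Nemirovski [9] smooth such maxima to obtain bounds for smooth problems. Woodworth and Srebro [10], building on Arjevani and Shamir [11], divide a quadratic chain between the summands. Their bound allows arbitrary proximal queries, and in our setting it has order $\sigma_HR^2/k^2$. It does not grow with $\sigma_G$.

## 3 Preliminary Results

In our examples $G=\operatorname{env}_\sigma P$ for a finite convex function $P$. Such a $G$ is convex with $\sigma$-Lipschitz gradient. We call $p=J_{P/\sigma}(\lambda^-)$ and $p^+=J_{P/\sigma}(\lambda^+)$ the *base points* of a call.

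**Lemma 1.** *Let $G=\operatorname{env}_\sigma P$. The pairs $(p,g)$ and $(p^+,g^+)$ are the unique solutions of*
$$\begin{aligned}p+g/\sigma&=\lambda^-,& g&\in\partial P(p),\\ p^++(\tau+1/\sigma)g^+&=\lambda^--\tau h,& g^+&\in\partial P(p^+).\end{aligned}\tag{5}$$
*Also $P(p)\le G(\lambda^-)\le P(\lambda^-)$. The reply to the call is unchanged if $P$ is replaced by a larger finite convex function with the same values at $p$ and $p^+$.*

*Proof.* The envelope satisfies $g=\sigma(\lambda^--p)\in\partial P(p)$ and $G(\lambda^-)=P(p)+\|g\|^2/(2\sigma)$, and likewise at $\lambda^+$. Together with (4), this gives (5) and the inequalities. Uniqueness follows from uniqueness of proximal points. Raising $P$ while keeping its value at a point preserves every subgradient there, which proves the last claim. □

We prove lower bounds through a game on coordinate subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_k\subset\mathbb R^d$. In round $j$ an adversary receives a query with $\lambda^-\in V_{j-1}$, and gives a reply whose vectors lie in $V_j$. After $k$ rounds it names an instance on $\mathbb R^d$ that satisfies Assumption 1 and agrees with all its replies. It *forces the error $\varepsilon$* if it can always arrange that $F-\min F\ge\varepsilon$ on $V_k$.

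The following reduction is standard [8, 10].

**Lemma 2.** *If the adversary forces the error $\varepsilon$, then $\mathcal E_k\ge\varepsilon$. If it does so when all queries have step size $\tau$, then $\mathcal E_k(\tau)\ge\varepsilon$.*

*Proof.* Run a DRS method in dimension $N=d+k+1$, and build an $N\times d$ matrix $U$ with orthonormal columns as it runs. After seeing the $j$th query point $y_j$, choose the columns for the new coordinates of $V_j$ orthogonal to $y_1,\dots,y_j$. At the end, choose the remaining columns orthogonal to all queries and to the output $y$. Then $U^Ty_j\in V_{j-1}$ and $U^Ty\in V_k$.

Pass $\lambda^-=U^Ty_j$ to the adversary. Return its function values, its gradients multiplied by $U$, and the points $y_j+U(\lambda^{1/2}-\lambda^-)$ and $y_j+U(\lambda^+-\lambda^-)$. These use only columns already chosen. They are the correct replies for $H(U^T\cdot)$ and $G(U^T\cdot)$. This pair satisfies Assumption 1, and its error at $y$ is at least $\varepsilon$. □

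## 4 Global Bounds for a Fixed Step Size

### 4.1 An Upper Bound

We first show that Algorithm 1 meets the relative error criterion of [5] when $\tau^2\sigma_H\sigma_G\le1$. The resulting method is the following.

**Algorithm 2** Extragradient DRS

**Require:** $\alpha_0=0$, $\lambda_0=z_0=0$

1. **for** $j=1,\dots,k$ **do**
2. $\quad\alpha_j=\big(1+\sqrt{1+4\alpha_{j-1}^2}\big)/2$
3. $\quad\hat\lambda_j=(1-1/\alpha_j)\lambda_{j-1}+z_{j-1}/\alpha_j$
4. $\quad\lambda_j=$ `DRSstep`$(\hat\lambda_j,\tau)$
5. $\quad z_j=z_{j-1}-\tau\alpha_j\nabla F(\lambda_j)$
6. **end for**

**Lemma 3.** *If $\tau^2\sigma_H\sigma_G\le1$ and $k\ge1$, then $\lambda_k$ satisfies (1).*

*Proof.* By (4), $\lambda^+-\lambda^{1/2}=\tau(g-g^+)$. Hence
$$\|\tau\nabla F(\lambda^+)-(\lambda^--\lambda^+)\|=\tau\|\nabla H(\lambda^+)-h\|\le\tau^2\sigma_H\sigma_G\|\lambda^--\lambda^+\|\le\|\lambda^--\lambda^+\|.$$
Squaring gives $\langle\nabla F(\lambda^+),\lambda^--\lambda^+\rangle\ge\frac\tau2\|\nabla F(\lambda^+)\|^2$.

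Put $F_j=F(\lambda_j)-F(\lambda^\star)$ and $w=\nabla F(\lambda_j)$. Convexity and the identity $\alpha_j^2-\alpha_j=\alpha_{j-1}^2$ give
$$\begin{aligned}\alpha_j^2F_j-\alpha_{j-1}^2F_{j-1}&\le\alpha_j^2\langle w,\lambda_j-\hat\lambda_j\rangle+\alpha_j\langle w,z_{j-1}-\lambda^\star\rangle\\&\le-\tfrac\tau2\alpha_j^2\|w\|^2+\alpha_j\langle w,z_{j-1}-\lambda^\star\rangle\\&=\tfrac1{2\tau}\big(\|z_{j-1}-\lambda^\star\|^2-\|z_j-\lambda^\star\|^2\big).\end{aligned}$$
Sum over $j$ and use $\alpha_k\ge(k+1)/2$. □

### 4.2 Small Steps

In Sections 4.2 and 4.3 we scale so that $\tau=1$, and write $b$ for the smoothness constant of $G$. Small steps are handled by the classical example.

**Lemma 4.** *We have $\mathcal E_k(1)\ge R^2/\big(4(1+1/b)(k+1)^2\big)$.*

*Proof.* Let $t=1+1/b$, $n=k+1$, $H=0$ and $G=\operatorname{env}_bP$, where
$$P(y)=\max\Big\{-2nt,\ \max_{1\le i\le n}\big(y_i-(i-1)t\big)\Big\}.$$
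The minimum $-2nt$ is attained at a point of squared norm $4n^3t^2$.

Let $V_l$ be spanned by the first $l$ coordinates, and let $\lambda^-\in V_l$ with $l\le k$. Since $P$ is $1$-Lipschitz, the points $p=J_{P/b}(\lambda^-)$ and $p^+=J_{tP}(\lambda^-)$ lie within distance $t$ of $\lambda^-$. At both, the piece with index $l+1$ is at least $-(l+1)t$. Setting all later coordinates to zero therefore does not increase $P$. If one of them was nonzero, it decreases the distance to $\lambda^-$. So $p$, $p^+$ and the reply lie in $V_{l+1}$.

Finally, $G(\lambda^-)\ge P(p)\ge-nt$, so the error $nt$ is forced. □

### 4.3 Large Steps

Suppose that $a\le1$ and that $T$ is a positive multiple of $4$, with
$$4900\,T^2\le ab,\qquad aT\le1.\tag{6}$$
We construct an instance with smoothness constants $a$ and $b$ on which the error is larger than in Lemma 4 by a factor of order $T$.

The instance consists of blocks, each guarded by $T$ walls in $G$. A proximal step on $G$ alone could uncover many walls at once. In Algorithm 1, however, a query that violates the walls produces a large gradient $g$, and so $H$ is evaluated far away. We design $H$ so that its gradient there pushes the point back before the proximal step on $G$ is taken.

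A *block* is a vector $\zeta=(v,u)\in\mathbb R^2\times\mathbb R^T$. Put $\rho=10\sqrt T$, $e=(1,0)$ and $c=(1,3)$. For $1\le j\le T$ define
$$\phi_j(v)=-v_1+\frac{T-j}{10T}\|v\|-j,\qquad W(\zeta)=\max\Big\{0,\ \max_j\big(\rho u_j+\phi_j(v)\big)\Big\}.$$
These functions are convex, and
$$\phi_j(v)-\phi_{j+1}(v)=\Delta(v):=1+\frac{\|v\|}{10T}.$$
Let $C$ be the polyhedral cone
$$C=\{\zeta:\ \langle c,v\rangle\ge0,\ \ \rho u_j+\langle c,v\rangle\ge0\text{ for }1\le j\le T\}.$$
On $n$ blocks $\zeta^1,\dots,\zeta^n$, set $G=\operatorname{env}_bP$ and
$$\begin{aligned}H&=\frac a2\sum_{i=1}^n\operatorname{dist}^2(\zeta^i,C),\\ P&=\frac2a\sum_{i=1}^nW(\zeta^i)^2+\max\Big\{-2nT,\ \max_i\big(v^i_1+W(\zeta^i)-(i-1)T\big)\Big\}.\end{aligned}\tag{7}$$

Clearly $F\ge-2nT$. Let $\delta=2nT$, and give every block the coordinates $v=(-\delta,\delta)$ and $u_j=-2\delta/\rho$. Such a block lies in $C$, has $W=0$, and has squared norm $2.04\,\delta^2$. The resulting point $\lambda^\star$ is therefore a minimizer, with
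$$F(\lambda^\star)=-2nT,\qquad\|\lambda^\star\|^2\le9n^3T^2.\tag{8}$$

List the $u$-coordinates block by block. Let $V_l$ be spanned by the first $4l$ of them, together with the $v$-coordinates of the blocks that contain them.

**Lemma 5.** *Let $4l<nT$ and $\lambda^-\in V_l$. Then the reply to the call $(\lambda^-,1)$ lies in $V_{l+1}$, and $F(\lambda^-)\ge-nT$.*

*Proof.* Write $4l=(I-1)T+J$ with $0\le J\le T-4$. The blocks of $\lambda^-$ after block $I$ vanish, as do the coordinates $u_j$ with $j>J$ in block $I$. Until Step 4 we work in block $I$ only.

Write $p=(v,u)$, $W=W(p)$ and $\Delta=\Delta(v)$. The subdifferential rule for maxima gives
$$g=(g_v,\rho f_1,\dots,\rho f_T),\qquad g_v=\omega e+\sum_jf_j\xi_j.\tag{9}$$
Here $0\le\omega\le1$ and $f_j\ge0$, and each $\xi_j\in\partial\phi_j(v)$ satisfies $\|\xi_j+e\|\le1/10$. Moreover $f_j>0$ only if $\rho u_j+\phi_j(v)=W$. The sum $f=\sum_jf_j$ satisfies
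$$4W/a\le f\le4W/a+1.\tag{10}$$
The same description holds for $g^+$ at $p^+=(v^+,u^+)$, with coefficients $f_j^+$.

*Step 1: $f_j=0$ for $j\ge J+2$.* By (5), $u_j=-\rho f_j/b$ for $j>J$. Suppose that $f_j>0$ for some $j\ge J+2$. Then $W\le\phi_j(v)\le1.1\|v\|$. By (6) and (10),
$$\frac{\rho^2f}b\le\frac{440\,T\|v\|}{ab}+\frac{100\,T}b<\Delta.$$
This gives the contradiction
$$W\ge\rho u_{J+1}+\phi_{J+1}(v)\ge-\rho^2f/b+\phi_j(v)+\Delta>W.$$
So $f_j=u_j=0$ for $j\ge J+2$. In particular $\phi_{J+2}(v)\le W$, whence
$$\phi_j(v)\le W-2\Delta\qquad(j\ge J+4).\tag{11}$$

*Step 2: the gradient of $H$ pushes back.* Let $q$ be the projection of $\lambda^{1/2}$ onto $C$. Then $h=a(\lambda^{1/2}-q)$ is normal to $C$ at $q$, so
$$-h=(rc,\rho r_1,\dots,\rho r_T),\qquad r=r_0+r_1+\dots+r_T.$$
The $r_j$ are nonnegative, and $r_j$ vanishes unless the corresponding constraint is active at $q$. By (4) and (5),
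$$q=\lambda^--g-(1+1/a)h=p-(1-1/b)g-(1+1/a)h.\tag{12}$$

For $j\ge J+2$, the $u_j$-coordinate of $q$ is $(1+1/a)\rho r_j$. If it were positive, the $j$th constraint would be inactive, because the constraint $\langle c,v\rangle\ge0$ holds at $q$. Hence $r_j=0$ for these $j$. The same reasoning shows that $\nabla H(y)$ has zero $u_j$-coordinate whenever $y$ does.

We now bound $r$ from below. If $f_j>0$, then $\rho u_j=W-\phi_j(v)\le W+\|v\|+T$, and so
$$\rho u_j+\langle c,v\rangle\le W+4.2\|v\|+T\le W+42\,T\Delta.$$
Also $-\langle c,g_v\rangle\le1.4f$ by (9), and $\|c\|^2=10$. Substituting (12) into the $j$th constraint of $C$ yields
$$0\le W+42\,T\Delta+(1-1/b)(1.4f-100\,Tf_j)+(1+1/a)(100\,Tr_j+10r).$$
This also holds when $f_j=0$, since all terms are then nonnegative. Averaging over $j=1,\dots,T$ gives
$$98.6\,(1-1/b)f\le W+42\,T\Delta+110\,(1+1/a)r.$$
Since $W\le f$, $b\ge4900$ and $a\le1$, we obtain $97f\le42\,T\Delta+220\,r/a$. Finally $aT\le1$ gives
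$$r\ge0.44\,af-0.2\,\Delta.\tag{13}$$

*Step 3: $f_j^+=0$ for $j\ge J+4$.* By (5),
$$v^+=v+g_v/b+rc-(1+1/b)g_v^+.$$
The function $\psi(y)=-y_1+\|y\|/10$ is sublinear, and $\phi_j(v+y)\le\phi_j(v)+\psi(y)$. If $\|\xi+e\|\le1/10$, then $\psi(\xi)\le1.3$ and $\psi(-\xi)\le0$. With (9), this gives
$$\psi(g_v)\le1.3f,\qquad\psi(c)\le-0.6,\qquad\psi(-g_v^+)\le1.1.$$
For $j\ge J+4$, inequalities (10), (11) and (13) now imply
$$\begin{aligned}\phi_j(v^+)&\le W-2\Delta+1.3f/b-0.6\,r+1.2\\&\le\Big(0.25+\frac{1.3}{ab}-0.264\Big)af-1.88\,\Delta+1.2<0.\end{aligned}$$
For these $j$, both $\lambda^-$ and $h$ have zero $u_j$-coordinate, so $u_j^+=-(1+1/b)\rho f_j^+\le0$. Thus $\rho u_j^++\phi_j(v^+)<0\le W(p^+)$. This forces $f_j^+=u_j^+=0$.

*Step 4: the later blocks stay zero.* We have shown that $u_T=u_T^+=0$. Since $\phi_T(v)=-v_1-T$, the term with index $I$ in the maximum in (7) is at least $-IT$ at both $p$ and $p^+$. A zero block with index $i>I$ has $W=0$, and its term is $-(i-1)T\le-IT$. So setting the later blocks of $p$ or $p^+$ to zero does not increase $P$.

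Since $p=J_{P/b}(\lambda^-)$, its later blocks must vanish. Then so do those of $g$, $\lambda^{1/2}$ and $h$. The same argument applies to $p^+=J_{(1+1/b)P}(\lambda^--h)$. With Steps 1–3, this shows that $g,h,g^+,\lambda^{1/2},\lambda^+$ and $\nabla H(\lambda^\pm)$ lie in $V_{l+1}$. Finally, $F(\lambda^-)\ge P(p)\ge-IT\ge-nT$. □

**Theorem 1.** *Under Assumption 1, for every $\tau>0$ and every integer $k\ge\max\{1,\tau\sqrt{\sigma_H\sigma_G}\}$,*
$$\mathcal E_k(\tau)\ge10^{-5}\min\Big\{\sqrt{\sigma_H\sigma_G},\ \sigma_G^{1/3}\tau^{-2/3}\Big\}\frac{R^2}{k^2}.\tag{14}$$
*In particular, let $\bar\tau=\sigma_H^{-3/4}\sigma_G^{-1/4}$. For every $k\ge\kappa^{1/4}$,*
$$10^{-5}\,\frac{\sqrt{\sigma_H\sigma_G}\,R^2}{k^2}\le\inf_{0<\tau\le\bar\tau}\mathcal E_k(\tau)\le\frac{2\sqrt{\sigma_H\sigma_G}\,R^2}{(k+1)^2}.\tag{15}$$

*Proof.* Scale so that $\tau=1$. Put $b=\sigma_G$, $a=\min\{\sigma_H,b^{-1/3}\}$ and $\theta=\sqrt{ab}$. Then $\theta$ is the minimum in (14), and $k\ge\theta$.

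If $\theta<280$, then $\theta\le280\min\{1,b\}$, because $a\le b$. Lemma 4 gives
$$\mathcal E_k(1)\ge\frac{\min\{1,b\}R^2}{32k^2}\ge\frac{\theta R^2}{8960\,k^2}.$$

If $\theta\ge280$, let $T=4\lfloor\theta/280\rfloor$, so that $\theta/140\le T\le\theta/70$. Since $\theta\le b^{1/3}\le1/a$, we have $a\le1$ and (6) holds. Take $n=\lfloor4k/T\rfloor+1$. Then $4k<nT\le5k$. By Lemma 5 and (8), the instance (7) forces the error $nT$ with $R^2=9n^3T^2$. Lemma 2 gives
$$\mathcal E_k(1)\ge\frac{R^2}{9n^2T}\ge\frac{TR^2}{225\,k^2}\ge\frac{\theta R^2}{31500\,k^2}.$$
This proves (14).

For $\tau\le\bar\tau$, the minimum in (14) equals $\sqrt{\sigma_H\sigma_G}$, and $\tau\sqrt{\sigma_H\sigma_G}\le\kappa^{1/4}$. The upper bound in (15) is Lemma 3 with $\tau=(\sigma_H\sigma_G)^{-1/2}\le\bar\tau$. □

## 5 Global Bounds for Variable Step Sizes

In the algorithm and proofs of this section we scale so that $\sigma_H=1$ and $\sigma_G=\kappa$. Put
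$$K_j=\kappa^{2^{-j}},\qquad k_0=\lceil\log_2\log_2\kappa\rceil.$$
Thus $k_0$ is the first index with $K_j\le2$.

### 5.1 An Upper Bound

**Algorithm 3** DRS with Growing Steps

**Require:** $m=\min\{k,k_0\}$, $n=k-m$, $\lambda_0=0$

1. **for** $j=1,\dots,m$ **do** $\lambda_j=$ `DRSstep`$(\lambda_{j-1},\,2^{j-m-2}/K_j)$
2. **if** $n=0$ **then return** $\lambda_m$
3. **for** $j=1,\dots,n$ **do** $\lambda_{m+j}=$ `DRSstep`$(\lambda_{m+j-1},\,(j+3)/4)$
4. **return** $\sum_{j=1}^n(j+3)\lambda_{m+j}\big/\sum_{j=1}^n(j+3)$

**Lemma 6.** *The error of Algorithm 3 is at most $41K_kR^2$ if $k\le k_0$. It is at most $24000\,R^2/(k-k_0)^2$ if $k>k_0$.*

*Proof.* Subtract from each of $H$ and $G$ its tangent at $\lambda^\star$. The two slopes sum to zero, so by (4) the iterates are unchanged. Then move $\lambda^\star$ to the origin. Now $H,G\ge0$, both vanish at $0$, and $\|\lambda_0\|\le R$. Write $g_j=\nabla G(\lambda_j)$.

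*The first loop.* For a single step, let $x=J_{\tau H}(\lambda^-)$. Then $\|x\|\le\|\lambda^-\|$ and $\|x-\lambda^{1/2}\|\le\tau\|g\|$. By (4), $\lambda^++\tau g^+=x+\tau(\nabla H(x)-h)$. Since $\langle\lambda^+,g^+\rangle\ge0$,
$$\max\{\|\lambda^+\|,\tau\|g^+\|\}\le\|\lambda^++\tau g^+\|\le\|\lambda^-\|+\tau^2\|g\|.$$
For $0\le j\le m$, put $\tau_j=2^{j-m-2}/K_j$ and $Z_j=\max\{\|\lambda_j\|,\tau_j\|g_j\|\}$. Then $Z_0\le R$, and
$$Z_j\le(1+\tau_j^2/\tau_{j-1})Z_{j-1}=(1+2^{j-m-1})Z_{j-1}.$$
So $Z_m\le3R$, that is, $\|\lambda_m\|\le3R$ and $\|g_m\|\le12K_mR$. The first claim follows from $F(\lambda_m)\le\frac12\|\lambda_m\|^2+\langle g_m,\lambda_m\rangle$.

*The second loop.* For a single step, (4) and (3) give
$$\begin{aligned}\|\lambda^++\tau g^+\|^2&=\|\lambda^-\|^2-2\tau\langle h,\lambda^{1/2}\rangle-2\tau^2\langle h,g\rangle-\tau^2\|h\|^2\\&\le\|\lambda^-\|^2-2\tau H(\lambda^{1/2})-2\tau^2\langle h,g\rangle-(\tau+\tau^2)\|h\|^2\\&\le\|\lambda^-\|^2-2\tau H(\lambda^{1/2})+\frac{\tau^3}{1+\tau}\|g\|^2.\end{aligned}$$
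Renumber the iterates so that this loop starts at $\lambda_0$. Let $\tau_j=(j+3)/4$, let $x_j$ be the half-step point of step $j$, and put $U_j=\|\lambda_j\|^2+\tau_j^2\|g_j\|^2$. Since $K_m\le2$, we have $U_0\le333R^2$.

For $\tau\ge1$ we have $\tau^3/(1+\tau)\le(\tau-1/4)^2$. Using also $\langle g_j,\lambda_j\rangle\ge G(\lambda_j)$, we obtain
$$U_j+2\tau_j\big(G(\lambda_j)+H(x_j)\big)\le U_{j-1}.$$
Let $S=\sum_{j=1}^n\tau_j=n(n+7)/8$, and let $\bar\lambda,\bar x$ be the averages with weights $\tau_j/S$. Then $G(\bar\lambda)+H(\bar x)\le U_0/(2S)$, and $\tau_j\|g_j\|\le\sqrt{U_0}$ for all $j$. By (4) and summation by parts,
$$S(\bar\lambda-\bar x)=\sum_{j=1}^n\tau_j^2(g_{j-1}-g_j)=\tau_1^2g_0+\sum_{j=1}^{n-1}(\tau_{j+1}^2-\tau_j^2)g_j-\tau_n^2g_n.$$
The norm of this vector is at most
$$\Big(\tfrac43+\tfrac9{16}(n-1)+\tfrac{n+3}4\Big)\sqrt{U_0}\le(n+7)\sqrt{U_0}.$$
Applying (2) to $H$, we conclude that $F(\bar\lambda)\le U_0/S+64U_0/n^2\le72U_0/n^2$. □

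### 5.2 A Lower Bound

The adversary now builds $G$ as the queries arrive. The main estimate says that a step which substantially lowers $G$ from a large level $L$ ends with a gradient of norm at least $\sqrt L/4$, whatever its step size. This leaves room for a new affine piece at a level of order $\sqrt L$.

**Lemma 7.** *Let $m\ge1$ satisfy $K_m\ge2^{12}$, and put $L_j=2^{-10}4^{j-m}K_j$. On $\mathbb R^m$, let $V_j=\operatorname{span}(e_1,\dots,e_j)$ and $H=\frac12\operatorname{dist}^2(\cdot,B)$, where $B$ is the unit ball. The adversary can play $m$ rounds, against arbitrary step sizes, so that after round $j$ it holds a function $P_j$ with these properties.*

1. *$P_j$ is the maximum of finitely many affine functions. Each has value at least $L_j$ at the origin, and its slope lies in $V_j$ and has nonnegative coordinates.*
2. *All replies so far are correct for $H$ and $\operatorname{env}_\kappa P_j$. Their base points lie in $V_j$ and satisfy $P_j\ge L_j$.*
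3. *$P_j(y_j)\le0$ for some $y_j\in V_j$ with $\|y_j\|\le2^{j-m}$.*

*Proof.* Start with $P_0=-\infty$ and $y_0=0$. Suppose that $j<m$ rounds have been played and the next query is $(\lambda^-,\tau)$, with $\lambda^-\in V_j$. We have $L_{j+1}/L_j=4/K_{j+1}\le1/4$ and $L_m\ge4$, so $L_j\ge16$. Put $\delta=2^{j-m-1}$ and
$$P(y)=\max\{P_j(y),\ L_j(1+\langle e_{j+1},y\rangle/\delta)\},\qquad\bar P=\max\{P,L_{j+1}\}.$$
Both functions agree with $P_j$ at all earlier base points. The point $y'=y_j-\delta e_{j+1}$ satisfies $P(y')\le0$ and $\|y'\|\le1$.

The adversary replies according to $H$ and $\operatorname{env}_\kappa\bar P$. The reply and its base points lie in $V_{j+1}$, because all slopes do and $H$ is radial. By (5), $\langle e_{j+1},p\rangle\ge-L_j/(\kappa\delta)$. Hence
$$P(p)\ge L_j-\frac{L_j^2}{\kappa\delta^2}\ge\frac{L_j}2>L_{j+1}.$$
So the tangent $\ell(y)=P(p)+\langle g,y-p\rangle$ is a convex combination of pieces of $P$. It follows that $\ell\le P$, $\ell(0)\ge L_j$ and $\ell(y')\le0$. In particular $\|g\|\ge L_j$.

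If $P(p^+)>L_{j+1}$, then $P=\bar P$ near both new base points, and we take $P_{j+1}=P$ and $y_{j+1}=y'$. Assume from now on that $P(p^+)\le L_{j+1}$. We claim that
$$\|g^+\|\ge\sqrt{L_j}/4.\tag{16}$$

We have $h=\lambda^{1/2}-\xi$ for some $\xi\in B$. With $t=\tau+1/\kappa$, equations (4) and (5) give
$$p^++tg^+=\frac{p+(\tau^2+1/\kappa)g+\tau\xi}{1+\tau}.$$
Apply $\ell$ to both sides. We know that $\ell(p^+)\le L_j/4$. Also $\ell(p/(1+\tau))\ge L_j/2$, because this point lies between $0$ and $p$. Therefore
$$t\|g\|\,\|g^+\|\ge\frac{L_j}4+\frac{\tau^2+1/\kappa}{1+\tau}\|g\|^2-\tau\|g\|.$$
Since $\tau\le t$ and $t^2\le2(\tau^2+1/\kappa)$, this implies
$$\|g^+\|+1\ge\frac{L_j}{4t\|g\|}+\frac{t\|g\|}{2(1+t)}.$$
If $t\le1$, the right side is at least $\sqrt{L_j}/2$ by the arithmetic–geometric mean inequality. If $t\ge1$, it is at least $\|g\|/4\ge L_j/4\ge\sqrt{L_j}/2$. As $L_j\ge16$, this proves (16).

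Now let $\ell^+(y)=L_{j+1}+\langle g^+,y-p^+\rangle$, and set
$$P_{j+1}=\max\{P,\ell^+\},\qquad y_{j+1}=y'-L_{j+1}\,g^+/\|g^+\|^2.$$
The function $\ell^+$ is tangent to $\bar P$ at $p^+$. It is therefore a convex combination of pieces of $P$ and the constant $L_{j+1}$, which gives property 1.

We have $P\le P_{j+1}\le\bar P$, and $\ell^+$ is also tangent to $P_{j+1}$ at $p^+$. With Lemma 1, this gives property 2.

Finally, $\ell^+(y')\le L_{j+1}$, so $\ell^+(y_{j+1})\le0$. The move from $y'$ to $y_{j+1}$ increases no piece of $P$, since all slopes have nonnegative coordinates. By (16), its length is at most $4L_{j+1}/\sqrt{L_j}=\delta$. Thus $\|y_{j+1}\|\le\|y_j\|+2\delta\le2^{j+1-m}$, which gives property 3. □

**Theorem 2.** *Under Assumption 1, let $k_0=\lceil\log_2\log_2\kappa\rceil$. For every integer $k\ge0$,*
$$\mathcal E_k\asymp\frac{\sigma_H^{1-2^{-k}}\,\sigma_G^{2^{-k}}\,R^2}{\big(1+(k-k_0)_+\big)^2}.$$

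*Proof.* Lemma 6 gives the upper bound. For the lower bound, let $m$ be the largest integer in $[0,k]$ with $K_m\ge2^{12}$, or $m=0$ if there is none. Play the first $m$ rounds as in Lemma 7. Then use the following instance on $\mathbb R^m\times\mathbb R^D$:
$$H(y,w)=\tfrac12\operatorname{dist}^2(y,B)+H_0(w),\qquad G=\operatorname{env}_\kappa P,\qquad P(y,w)=\max\{P_m(y),G_0(w)\}.$$
If $m=0$, omit the variable $y$.

In both cases below, $G_0$ and $H_0$ are convex and nonnegative, with a common zero $w^\star$ of norm at most $1$. Also $\nabla H_0$ is $1$-Lipschitz, $H_0(0)=0$, and $G_0(0)\le L_m$ when $m\ge1$. By Lemma 1 and property 2, the first $m$ replies, extended by $w=0$, remain correct. By property 3, $F$ attains its minimum $0$ at $(y_m,w^\star)$. So we may take $R^2=2$.

*Case $K_k\ge2^{12}$.* Here $m=k<k_0$. Take $D=1$, $H_0=0$ and $G_0(w)=L_m(1+4w)_+$, where $L_m=2^{-10}K_k$. On $V_k=\mathbb R^m\times\{0\}$,
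$$F\ge\operatorname{env}_\kappa G_0(0)\ge L_m-8L_m^2/\kappa\ge2^{-11}K_k.$$

*Case $K_k<2^{12}$.* We append the divided chain of [10, 11]. Let $n=k-m$ and $D=4n+1$. With the constant $w_0=D^{-1/2}$ and indices $1\le i\le D$, put
$$G_0(w)=\tfrac14\sum_{i\text{ odd}}(w_i-w_{i-1})^2,\qquad H_0(w)=\tfrac14\sum_{i\text{ even}}(w_i-w_{i-1})^2.$$
Their common zero is $w^\star=(w_0,\dots,w_0)$.

Let $X_l$ be spanned by the first $l$ coordinates of $w$. The gradients and proximal maps of $G_0$ and $H_0$ send $X_l$ into $X_{l+1}$. The $w$-part of $J_{tP}(y,w)$ equals $J_{\omega tG_0}(w)$ for some $\omega\in[0,1]$. So computing $g$, $h$, $g^+$ and $\nabla H(\lambda^+)$ in turn adds at most four coordinates. The adversary can thus reply truthfully, with $V_{m+i}=\mathbb R^m\times X_{4i}$.

On $V_k$ we have $w_D=0$. By (2), $G\ge\operatorname{env}_\kappa G_0\ge G_0/2$. Hence
$$F\ge\frac18\sum_{i=1}^D(w_i-w_{i-1})^2\ge\frac1{8D^2}.$$
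In this case $K_{m+1}<2^{12}$, so $K_{m+5}<2$ and $k_0\le m+5$. Therefore $D\le21(1+(k-k_0)_+)$. Since $K_k<2^{12}$, the error forced has the required order.

Lemma 2 completes the proof in both cases. □

## 6 Backtracking and Non-Differentiable Problems

The restart test of [1] uses only gradients revealed by a call. Its restarted method is therefore subject to Theorem 1, as is any other momentum or restart rule based on these replies.

A line search that checks the quadratic upper bound on $H$ between $\lambda^{1/2}$ and $\lambda^+$ is also a DRS method, with each trial counted as a call. It is subject to Theorem 2.

The manuscript hopes to reach non-differentiable problems through such a line search. Theorem 2 shows that $\mathcal E_k\to\infty$ as $\sigma_G\to\infty$, for every fixed $k$, $\sigma_H$ and $R$. So no DRS method has an error bound in terms of these three quantities alone. This does not rule out convergence on an individual non-differentiable problem.

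## 7 Relation to Other Work

- **Comparison with the known lower bound.** The closest lower bound we know is the order $\sigma_HR^2/k^2$ of [10]. For DRS methods with a fixed step $\tau\le\bar\tau$, Theorem 1 raises it by a factor of order $\sqrt\kappa$ for all $k\ge\kappa^{1/4}$. The new constructions are (7) and Lemma 7.
- **Scope of the model.** The improvement depends on the form of Algorithm 1, which starts every step from $\nabla G(\lambda^-)$. With direct access to $J_{tG}$, FISTA [12] attains $O(\sigma_HR^2/k^2)$ for any $\sigma_G$. Our bounds do not cover it, nor variants of DRS that choose a dual variable independently of $\lambda^-$.
- **The case $\kappa<2$.** The point $\lambda^{1/2}$ is a forward–backward step, so FISTA with gradient steps on $G$ is a DRS method. Its error $O(\sigma_GR^2/k^2)$ already matches [10] in this case, which is why we assumed $\kappa\ge2$.
- **Larger fixed steps.** We have not determined $\mathcal E_k(\tau)$ for $\tau>\bar\tau$. For every $\tau\le1/\sigma_H$ and $k\ge\sqrt\kappa$, inequality (14) still gives a lower bound of order $\sigma_H^{2/3}\sigma_G^{1/3}R^2/k^2$.
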